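# One Supermartingale for Successive Elimination with Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—In an adversarial bandit with budget, the mean reward of each of $M$ experts may be lowered by a total amount $B$. Allesiardo and Féraud state that their randomized elimination algorithm finds the best expert within $O\big(\frac{M^2}{\Delta^2}(\log\frac{M}{\delta\Delta}+B)\big)$ rounds, where $\Delta$ is the gap and $\delta$ the probability of failure. We give a short proof of this theorem for the unmodified algorithm. One supermartingale yields one inequality, which both protects the best expert and eliminates the others. The proof also reduces the cost of the budget from $M^2B/\Delta^2$ to $B/\Delta$, which is the optimal order.**

## I. INTRODUCTION

In the *selection of learning experts* [1], a player repeatedly consults one of several learning algorithms and tries to find the one that will be best once trained. An expert that is still learning earns less than its final mean reward. Allesiardo and Féraud attribute this deficit to an adversary with a budget, and they adapt SUCCESSIVE ELIMINATION [2] accordingly. Their main result [1, Theorem 4] bounds the sample complexity of the resulting algorithm.

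Two approaches are available for analyzing such algorithms. The first places a confidence interval around every arm at every time and takes a union bound. It is used in [1], and for round-robin algorithms with non-stationary [3] or corrupted [4] rewards. The second is the method of mixtures of Robbins and Siegmund [5], which controls all times at once (see also [6], [8]). Abbasi-Yadkori, Pál and Szepesvári [7] applied it to bandits. The work closest to ours in technique is that of Fiez et al. [9], who eliminate arms by comparing differences of importance-weighted gains with a Gaussian mixture boundary.

The first approach fits the algorithm of [1] poorly, because its confidence radius is random and depends on past eliminations. The rule of [9] is a different one, built on plug-in variances and without a budget. The only earlier proof of the theorem that we know of is the one in [1].

**Our contribution:** We observe that the algorithm of [1] already has the form that a Gaussian mixture requires. Its counter $Z(t)$ is a variance proxy for the *difference* between two experts. Moreover, the initialization $Z(0)=M^2$ makes the sum of the $M$ mixtures start at exactly one. The theorem then follows without a union bound and without an interval around any individual mean. The mixture computation is classical [5]–[8], and we carry it out in full. Beyond elementary martingale theory, we use only Hoeffding's lemma.

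Section II describes the problem, Section III states the results, and Section IV compares the proof with earlier ones. The proofs are in the Appendix.

## II. ADVERSARIAL BANDIT PROBLEM WITH BUDGET

The experts form a set $S=\{1,\dots,M\}$. We assume $M\ge2$, since a single expert needs no sample. In round $t$, the player picks $m_t\in S$ and receives $y_{m_t}(t)\in[0,1]$. Given the past and the choice $m_t=m$, this reward has mean $\mu_m(t)$. There are constants $\mu_m\in[0,1]$ and a known budget $B\ge0$ such that, for all $m$ and $t$,

$$\mu_m(t)\le\mu_m,\qquad \sum_{i=1}^{t}\big(\mu_m-\mu_m(i)\big)\le B. \tag{1}$$

A game with a finite horizon $T$ is extended by setting $\mu_m(t)=\mu_m$ for $t>T$. In [1] the means are fixed before the game. We also allow $\mu_m(t)$ to depend on the rounds before $t$, provided that (1) always holds.

Let $m^*$ be the unique maximizer of $\mu_m$. The gaps are $\Delta_m=\mu_{m^*}-\mu_m$ and $\Delta=\min_{m\ne m^*}\Delta_m>0$.

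**Definition 1:** An algorithm has sample complexity at most $n$ if, with probability at least $1-\delta$, it stops within $n$ rounds and returns $m^*$.

## III. RANDOMIZED SUCCESSIVE ELIMINATION WITH BUDGET

### The Algorithm

Algorithm 1 is Algorithm 2 of [1] with $\epsilon=0$, the case covered by their theorem. Only the notation differs: we write $G_m(t)=t\hat\mu_m(t)$ for the cumulative estimate and multiply the elimination test by $t$.

> **Algorithm 1** SUCCESSIVE ELIMINATION WITH BUDGET [1]
>
> **input:** $\delta\in(0,1]$, $B\ge0$
>
> Set $S_1=S$, $Z(0)=M^2$, and $G_m(0)=0$ for all $m$.
>
> **For** $t=1,2,\dots$, as long as $|S_t|>1$:
>
> 1. Set $Z(t)=Z(t-1)+|S_t|^2$ and $c_t=\sqrt{2Z(t)\log(4Mt^2/\delta)}$.
> 2. Draw $m_t$ uniformly from $S_t$.
> 3. For all $m$, set $G_m(t)=G_m(t-1)+|S_t|\,y_{m_t}(t)\,[\![m=m_t]\!]$.
> 4. Set $S_{t+1}=\{m\in S_t:\ \max_{j\in S_t}G_j(t)-G_m(t)<B+c_t\}$.
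>
> **output:** the remaining expert

### Sample Complexity and Regret

For $x\in(0,1]$, define the decreasing function

$$\tau(x)=\frac{64M^2}{x^2}\log\frac{128M^3}{\delta x^2}+\frac{8B}{x}.$$

**Theorem 1:** With probability at least $1-\delta$, Algorithm 1 never removes $m^*$, and each $m\ne m^*$ belongs to $S_t$ only for $t<\tau(\Delta_m)$. In particular, its sample complexity is at most

$$\tau(\Delta)\le\frac{640M^2}{\Delta^2}\log\frac{M}{\delta\Delta}+\frac{8B}{\Delta}.$$

Since $B/\Delta\le M^2B/\Delta^2$, this contains Theorem 4 of [1].

No algorithm can improve the order of the term $B/\Delta$ when $\delta<1/2$. Indeed, take $(\mu_1,\mu_2)$ equal to $(\Delta,0)$ or to $(0,\Delta)$. In both cases the adversary can make all rewards zero for $\lfloor B/\Delta\rfloor$ rounds, during which the two problems are indistinguishable.

Suppose now that the returned expert is played until time $T$, and let $R(T)=\sum_{t=1}^T(\mu_{m^*}-\mu_{m_t}(t))$.

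**Corollary 1:** With $\delta=1/T$,

$$\mathbb E[R(T)]\le\frac{128M^2}{\Delta}\log\frac{128M^3T}{\Delta^2}+B\Big(M+8\log\frac e\Delta\Big)+1.$$

Since $\log(e/\Delta)\le1/\Delta$, this contains the bound $O\big(\frac{M^2}{\Delta}(\log\frac{MT}{\Delta}+B)\big)$ of [1, Corollary 1].

## IV. COMPARISON WITH EARLIER ANALYSES

*Concentration.* The proofs in [1] and [3] bound each estimate at each time, sum the failure probabilities over times and arms, and then compute the expectation of each estimate in two stages. Here the event of high probability is that one supermartingale stays below $1/\delta$, and only the mean of a single increment is needed.

*The random threshold.* The proof in [1] works with a radius based on $tM^2$, and it also uses this radius in the elimination test (its inequality (4)). The algorithm uses $Z(t)$, which can be much smaller: it grows by only $4$ per round once two experts remain. Surviving the wider test does not imply surviving the actual one, so that proof needs a further argument. Our supermartingale is written in terms of $Z(t)$ and treats the actual test directly.

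*The stopping time.* The proof in [1] squares its survival condition and assumes $t\ge B$. It then checks two candidate times, using two auxiliary functions and an estimate of an iterated logarithm. We bound the square root and the logarithm by tangent lines, which leaves a linear inequality in $t$. Because nothing is squared, the budget costs only $B/\Delta$.

## V. CONCLUSION

The guarantee for SUCCESSIVE ELIMINATION WITH BUDGET comes down to one fact: with high probability, the lead of a remaining expert $m$ over the best one stays below the elimination threshold minus $t\Delta_m$. Correctness, sample complexity and regret all follow from it. The factor $M^2$ comes from the counter $Z(t)$, which adds up squared ranges. A natural next step is to analyze in the same way a threshold based on conditional variances.

## APPENDIX

We use two textbook facts.

- *Hoeffding's lemma* [10]: if $|X|\le s$, then $\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2s^2/2}$ for every real $\lambda$.
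- *Ville's inequality* [11]: a nonnegative supermartingale that starts at $1$ ever reaches $1/\delta$ with probability at most $\delta$. This is Markov's inequality for the process stopped on reaching that level.

Write $\mathbb E_t$ for the expectation given the first $t$ rounds, which determine $S_{t+1}$. The leader is never removed, so we may let the loop continue when one expert remains. All quantities are then defined for every $t$, and $Z(t)\le2M^2t$ for $t\ge1$.

### Proof of Theorem 1

*The supermartingale.* Let $X_m(t)$ be the increment of $G_m-G_{m^*}$ in round $t$, and set

$$N_m(t)=\sum_{i=1}^t\big(X_m(i)-\mathbb E_{i-1}X_m(i)\big).$$

We have $|X_m(t)|\le|S_t|$ and $Z(t)-Z(t-1)=|S_t|^2$. By Hoeffding's lemma, $e^{\lambda N_m(t)-\lambda^2Z(t)/2}$ is therefore a supermartingale for every real $\lambda$. By Tonelli's theorem, so is

$$W(t)=\sum_{m\in S}\int_{\mathbb R}e^{\lambda N_m(t)-\lambda^2Z(t)/2}\frac{d\lambda}{\sqrt{2\pi}}=\sum_{m\in S}\frac{e^{N_m(t)^2/(2Z(t))}}{\sqrt{Z(t)}}.$$

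Since $Z(0)=M^2$, we have $W(0)=1$. By Ville's inequality, with probability at least $1-\delta$, $W(t)<1/\delta$ for all $t$. We work on this event. Every term of $W(t)$ is then below $1/\delta$, so for all $m$ and $t\ge1$,

$$N_m(t)<\sqrt{2Z(t)\log\big(\sqrt{Z(t)}/\delta\big)}\le c_t .$$

*The inequality.* Suppose that $m,m^*\in S_t$. In each round $i\le t$, each of them had probability $1/|S_i|$ of being drawn, so $\mathbb E_{i-1}X_m(i)=\mu_m(i)-\mu_{m^*}(i)$. By (1), these means sum to at most $B-t\Delta_m$. Hence

$$G_m(t)-G_{m^*}(t)<B+c_t-t\Delta_m. \tag{2}$$

If $m^*\in S_t$, then (2) applied to the leader shows that $m^*\in S_{t+1}$. By induction, $m^*$ is never removed.

If $m\ne m^*$ survives round $t$, then $G_{m^*}(t)-G_m(t)<B+c_t$. Adding this to (2) gives

$$t\Delta_m<2B+2c_t. \tag{3}$$

*Solving for $t$.* Put $a=64M^2/\Delta_m^2$ and $\ell=\log(2Mt/\delta)$. Since $c_t^2\le8M^2t\ell$, the inequalities $\sqrt{uv}\le(u+v)/2$ and $\log u\le u-1$ give

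$$\frac{2c_t}{\Delta_m}\le\sqrt{t\cdot\frac{a\ell}{2}}\le\frac t2+\frac{a\ell}{4},\qquad a\ell\le a\log\frac{2Ma}{\delta}+t-a .$$

Substituting both into (3) yields

$$t+a<\frac{8B}{\Delta_m}+a\log\frac{2Ma}{\delta}=\tau(\Delta_m).$$

As $a\ge1$, $m\in S_{t+1}$ implies $t+1<\tau(\Delta_m)$, and this also holds trivially for $t=0$. The algorithm therefore returns $m^*$ after fewer than $\tau(\Delta)$ rounds. The stated bound on $\tau(\Delta)$ follows from $128M^3\le M^{10}$. □

### Proof of Corollary 1

By (1), $R(T)\le MB+\sum_{t\le T}\Delta_{m_t}$. The failure event of Theorem 1 contributes at most $\delta T=1$ to the expectation of the last sum. Outside that event, for each $x\in(0,1]$, at most $\tau(\max(x,\Delta))$ rounds satisfy $\Delta_{m_t}\ge x$. Integrating over $x$,

$$\sum_{t\le T}\Delta_{m_t}\le\Delta\,\tau(\Delta)+\int_\Delta^1\tau(x)\,dx\le\frac{128M^2}{\Delta}\log\frac{128M^3T}{\Delta^2}+8B\log\frac e\Delta .\qquad\square$$
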